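Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# Lost-Sales Problems with a Bound on the Expected Lead Time: Minimax Optimality of Base-Stock Policies

We study a periodically reviewed stocking point with i.i.d. demand, lost sales, and linear costs. All that is known about supply is that the expected lead time of each order, given the history when it is placed, is at most $m$. Lead times may be dependent, may react to past orders and demands, and may cause orders to cross. The main result is that a base-stock policy minimizes the worst-case long-run average cost among all policies. Its level is an explicit fractile of the demand over a geometric number of periods.

Two further results treat other kinds of information. If lead times are bounded and each outstanding order arrives with a known probability that increases with its age, then Kaplan's noncrossing process is the worst case over any finite horizon, both for base-stock policies and for the optimal cost. If lead times are exogenous and noncrossing and only their long-run average is bounded, we find the exact worst-case lost-sales rate of every base-stock policy.

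*Subject classifications:* inventory/production: lost sales; stochastic lead times; order crossing; base-stock policies; minimax optimality.

## 1. Introduction

We study a stocking point that is reviewed periodically, faces i.i.d. demand, and loses whatever demand it cannot fill from stock. Each period it pays $h_1$ per unit of inventory position, $h_2$ per unit on hand, and $p$ per unit lost. There is no fixed ordering cost. Lead times are random, and the manager does not know their law.

Janakiraman and Roundy (2004) proved that the expected cost of a base-stock policy is convex in its level $S$ when lead times follow the noncrossing model of Kaplan (1970). They justified these generally suboptimal policies by their use in practice, and they regarded the optimal policy as beyond analytical reach. We show that a base-stock policy is exactly optimal for a manager who knows only a bound on the expected lead time and wants the best guarantee on long-run average cost.

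Specifically, suppose that the expected lead time of each order, given the history when it is placed, is at most $m$. This covers constant lead times, Kaplan's model, i.i.d. lead times with crossing, and suppliers who adapt to the orders they receive. Let $Z$ be the demand over a geometric number of periods with mean $m+1$. We prove that ordering up to

$$S^*=\min\Big\{S\geqslant 0:\ P(Z\leqslant S)\geqslant \frac{p-mh_1}{p+h_1+(m+1)h_2}\Big\} \tag{1.1}$$

is minimax among all nonanticipating policies, including those that track every outstanding order or try to learn the lead-time law (Theorem 5). A worst supplier delivers everything on order at geometrically spaced times.

Against that supplier the problem is a newsvendor problem. The substance of the theorem is that no other supplier can make the newsvendor solution cost more. The proof rests on a sample-path inequality that extends Little's law to convex functions of the pipeline and remains valid when orders cross.

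Next, we consider a manager who knows more. Lead times are bounded and have a known increasing failure rate, but the dependence among deliveries in a period is unknown. With independent demands and a finite horizon, Kaplan's process is then the worst case (Theorem 9). In this setting, assuming that orders do not cross is conservative. The convex function of Janakiraman and Roundy is the exact worst-case cost of a base-stock policy when crossing is allowed.

Finally, we consider exogenous, noncrossing lead times of which only the long-run average is bounded. An inequality of Turán type gives the exact worst-case lost-sales rate of each base-stock policy (Theorem 11). For costs in this last setting our result is weaker than exact optimality: when $h_1=0$, a base-stock policy is minimax up to an additive term that does not depend on $p$.

## 2. Motivation and Literature Survey

Karlin and Scarf (1958) showed that base-stock policies fail to be optimal under lost sales even with a lead time of one period. Zipkin (2008) established $L^\natural$-convexity of the optimal cost, a property that we use in §5.1. Levi et al. (2008) gave a balancing policy whose cost is at most twice the optimum.

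The optimality results that we know for base-stock policies with lost sales and positive lead times are asymptotic or approximate. Huh et al. (2009) proved asymptotic optimality as $p\to\infty$, for constant lead times and under a tail condition on demand. Hu (2026) obtained a tight factor of $\sqrt2$ for continuous review, Poisson demand, and a constant lead time. For long lead times it is the constant-order policy that is asymptotically optimal; see Goldberg et al. (2016) and, for random lead times, Bai et al. (2023).

Less is known when orders cross. Karush (1957) evaluated base-stock policies with unit Poisson demand and i.i.d. lead times. Janakiraman and Roundy (2004) showed that crossing destroys their sample-path convexity. Srinivasan et al. (2011) computed optimal policies for small lost-sales problems with crossing and found no simple form.

With backorders, Zalkind (1978) and Robinson et al. (2001) analyzed base-stock policies under i.i.d. lead times. The latter observed that the shortfall is less variable than lead-time demand, which is a precursor of Theorem 9. Stolyar and Wang (2022) and Wang (2026) showed that other policies can improve on base-stock policies when lead times are known to be independent.

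Minimax inventory theory began with Scarf (1958) and has mostly concerned uncertainty about demand; see Xin and Goldberg (2022). Agin (1966) allowed crossing in a backorder model. He fixed the order-up-to form and maximized over distributions of the stock deficit with a given mean and variance. Thorsen and Yao (2017) treated uncertain lead times by numerical robust optimization.

The optimality of a base-stock policy against a supplier who delivers all or nothing is elementary. It resembles results for supply disruptions, such as those of Güllü et al. (1997). We know of no earlier proof that such a supplier is the worst one, or that a base-stock policy is minimax over lead-time processes in a lost-sales system.

## 3. Problem Definition

The words "increasing" and "decreasing" are meant weakly. Periods are numbered $n=0,1,\ldots$. Unless stated otherwise, the demands $D_n$ are i.i.d. copies of a nonnegative random variable $D$ with mean $\mu\in(0,\infty)$. We write $D^{(j)}$ for a sum of $j$ copies, with $D^{(0)}=0$. The events of period $n$ are as follows.

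1. An order of size $q_n\geqslant0$ raises the inventory position to $z_n$. It will arrive in period $n+L(n)$.
2. The orders due in period $n$ arrive. The stock on hand becomes $x_n=z_n-w_n$, where the amount still on order is
$$w_n=\sum_{t\leqslant n<t+L(t)}q_t .$$
3. Demand occurs. Sales are $y_n=\min(x_n,D_n)$, lost sales are $l_n=D_n-y_n$, and the remaining stock is $i_n=x_n-y_n$.

We use the cost model of Janakiraman and Roundy (2004):

$$c_n=h_1(z_n-y_n)+h_2i_n+pl_n,\qquad h_1,h_2,p\geqslant0,\quad h_1+h_2>0.$$

Let $\mathcal H_n$ be the history just after $q_n$ is placed. It contains $q_0,\ldots,q_n$ and all demands and arrivals of earlier periods. Orders of size zero also have lead times, and their arrivals are observed.

A *policy* chooses an initial stock, with nothing on order, and then chooses each order from the past, possibly at random. The base-stock policy with level $S$ starts with $S$ units and keeps $z_n=S$. Thus $q_0=0$ and $q_{n+1}=y_n$.

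A *supply process* decides in each period which outstanding orders arrive, using $\mathcal H_n$ and its own independent randomness. Neither side sees current or future demand. With $\bar p=p+h_1$, it follows that

$$E c_n=h_1(Ez_n-\mu)+EG(x_n),\qquad G(x)=h_2E(x-D)^++\bar p\,E(D-x)^+. \tag{3.1}$$

The *average cost* of a policy under a supply process is $\limsup_N N^{-1}\sum_{n<N}Ec_n$. We fix $m>0$ and let $\mathcal M(m)$ be the set of supply processes with the following property.

**Assumption 1.** *Under every policy, $E[L(n)\mid\mathcal H_n]\leqslant m$ for all $n$.*

A supply process is *exogenous* if its own randomness alone determines the lead times. It is *noncrossing* if $n+L(n)$ is increasing. In that case $\lambda_n$ denotes the largest $t$ with $t+L(t)\leqslant n$, or zero if there is none.

A *Kaplan process* is defined by i.i.d. variables $\rho_n\in\{0,1,\ldots,\infty\}$. In period $n$ it delivers the outstanding orders placed in or before period $n-\rho_n$. Then $L(n)=\min\{k:\rho_{n+k}\leqslant k\}$ is independent of $\mathcal H_n$. Hence $\mathcal M(m)$ contains every Kaplan process, and every i.i.d. sequence of lead times, with mean lead time at most $m$.

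## 4. Analytical Results

In §4.1 we prove an inequality for a fixed realization of demands and lead times. In §4.2 we use it to bound the cost of a base-stock policy throughout $\mathcal M(m)$. In §4.3 we exhibit a Kaplan process under which no policy beats that bound. The main theorem follows.

### 4.1. A Sample-Path Result

For linear $F$, the next lemma is the counting argument behind Little's law. It places no restriction on the sequence in which orders arrive.

**Lemma 1.** *Consider the base-stock policy with level $S$ on any sample path. Let $F$ be convex and increasing on $[0,S]$, with $F(0)=0$. For $t\geqslant1$, define $\delta_t=F(w_{t-1}+q_t)-F(w_{t-1})$. Then, for all $N$,*

$$\sum_{n=0}^{N}F(w_n)\leqslant\sum_{t=1}^{N}L(t)\,\delta_t .$$

**Proof.** Because $w_{t-1}+q_t=S-i_{t-1}\leqslant S$, the number $\delta_t$ is well defined and nonnegative. Let $O_n=\{t\geqslant1:t\leqslant n<t+L(t)\}$ be the set of orders outstanding after the deliveries of period $n$. For $t\in O_n$, let

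$$a_{t,n}=\sum_{s\in O_n,\ s<t}q_s .$$

An order that is older than $t$ and still outstanding in period $n$ was also outstanding in period $t-1$. Therefore $a_{t,n}\leqslant w_{t-1}$. Add the orders of $O_n$ from oldest to newest. Because a convex function has increasing increments,

$$F(w_n)=\sum_{t\in O_n}\big[F(a_{t,n}+q_t)-F(a_{t,n})\big]\leqslant\sum_{t\in O_n}\delta_t .$$

Each $t$ belongs to exactly $L(t)$ of the sets $O_n$. Summing over $n\leqslant N$ completes the proof. □

Lemma 1 is useful because $\delta_t$ is known when order $t$ is placed. Assumption 1 can therefore be applied to each term on the right.

### 4.2. A Cost Guarantee

We now choose $F$. Let $\beta=m/(m+1)$. Let $\Gamma$ be independent of the demands, with $P(\Gamma=j)=(1-\beta)\beta^{j-1}$ for $j\geqslant1$, and let $Z=D^{(\Gamma)}$. For $x\geqslant0$, define

$$V(x)=\sum_{j=0}^\infty\beta^j\,EG\big((x-D^{(j)})^+\big).$$

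This is the expected total of the costs $G$ over $\Gamma$ periods that start with $x$ units and receive no deliveries.

**Lemma 2.** *The function $V$ is convex and satisfies*

$$V(x)=G(x)+\beta\,EV\big((x-D)^+\big), \tag{4.1}$$

$$V(x)=(m+1)h_2\,E(x-Z)^++\bar p\,E(Z-x)^+. \tag{4.2}$$

**Proof.** Separating the term $j=0$ gives (4.1). Next,

$$EG\big((x-D^{(j)})^+\big)=h_2E(x-D^{(j+1)})^++\bar p\,\big[E(D^{(j+1)}-x)^+-E(D^{(j)}-x)^+\big].$$

Multiply by $\beta^j$ and sum over $j$, summing the bracketed terms by parts. This gives (4.2), which implies convexity. □

Define

$$C(S)=h_1(S-\mu)+(1-\beta)V(S)=h_1(S-\mu)+h_2E(S-Z)^++\frac{p+h_1}{m+1}E(Z-S)^+ .$$

This function is convex and tends to infinity with $S$. Its right derivative is

$$h_1+h_2P(Z\leqslant S)-\frac{\bar p}{m+1}P(Z>S).$$

Hence its smallest minimizer on $[0,\infty)$ is the level $S^*$ in (1.1).

**Theorem 3.** *Under Assumption 1, for every $N\geqslant1$, the base-stock policy with level $S$ satisfies*

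$$\frac1N\sum_{n<N}Ec_n\leqslant C(S)\quad\text{if }S\leqslant S^*, \tag{4.3}$$

$$\frac1N\sum_{n<N}El_n\leqslant\frac{E(Z-S)^+}{m+1}\quad\text{for every }S\geqslant0. \tag{4.4}$$

**Proof.** Let $S\leqslant S^*$. Then $C$ is decreasing on $[0,S]$, and hence so is $V$. Thus

$$F(w)=V(S-w)-V(S)$$

meets the conditions of Lemma 1. Since $x_n=S-w_n$ and $i_n=S-w_n-q_{n+1}$,

$$V(x_n)=V(S)+F(w_n),\qquad V(i_n)=V(S)+F(w_n)+\delta_{n+1}.$$

The demand $D_n$ is independent of $x_n$, so (4.1) gives

$$EG(x_n)=EV(x_n)-\beta EV(i_n)=(1-\beta)V(S)+(1-\beta)EF(w_n)-\beta E\delta_{n+1}. \tag{4.5}$$

Each $\delta_t$ is bounded, nonnegative, and determined by $\mathcal H_t$. By Lemma 1 and Assumption 1,

$$(1-\beta)\sum_{n<N}EF(w_n)\leqslant(1-\beta)\,m\sum_{t=1}^{N}E\delta_t=\beta\sum_{n<N}E\delta_{n+1}.$$

Summing (4.5) therefore yields $\sum_{n<N}EG(x_n)\leqslant N(1-\beta)V(S)$. With (3.1), this proves (4.3).

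For (4.4), repeat the argument with $G(x)=E(D-x)^+$. In this case $V(x)=E(Z-x)^+$ is decreasing everywhere, so no restriction on $S$ is needed. □

### 4.3. The Worst-Case Lead-Time Model

For $K\in\{1,2,\ldots,\infty\}$, let $\mathsf B_K$ be the Kaplan process with

$$P(\rho_n=0)=1-\beta,\qquad P(\rho_n=K)=\beta .$$

Its lead times are at most $K$ and satisfy $P(L(n)\geqslant k)=\beta^k$ for $k\leqslant K$. Hence $\mathsf B_K\in\mathcal M(m)$. In each period, $\mathsf B_\infty$ delivers either everything on order or nothing.

For finite $J$, define the truncated cost

$$C_J(z)=h_1(z-\mu)+(1-\beta)\sum_{j=0}^{J}\beta^j\,EG\big((z-D^{(j)})^+\big).$$

These functions are continuous and increase to $C$. By Dini's theorem, the convergence is uniform on compact sets. Also, $C_J(z)\geqslant C_0(z)\to\infty$ as $z\to\infty$. Consequently,

$$\inf_X C_J\ \uparrow\ \inf_X C\quad\text{for every nonempty closed }X\subseteq[0,\infty). \tag{4.6}$$

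**Lemma 4.** *Let $J\leqslant K$ be finite, and let $N>J$. Under $\mathsf B_K$, every policy satisfies*

$$\sum_{n<N}Ec_n\geqslant\sum_{n<N-J}EC_J(z_n)-Jh_1\mu .$$

**Proof.** For $0\leqslant j\leqslant J$, consider the event

$$A_{n,j}=\{\rho_n=0,\ \rho_{n+1}=\cdots=\rho_{n+j}=K\}.$$

It has probability $(1-\beta)\beta^j$ and is independent of $(z_n,D_n,D_{n+1},\ldots)$. On this event, everything on order arrives in period $n$ and nothing arrives in the next $j$ periods. Thus

$$x_{n+j}=(z_n-D_n-\cdots-D_{n+j-1})^+.$$

Events with the same value of $n+j$ are disjoint, and $G\geqslant0$. Therefore

$$\sum_{n<N}EG(x_n)\geqslant\sum_{n<N-J}\ \sum_{j=0}^J(1-\beta)\beta^j\,EG\big((z_n-D^{(j)})^+\big),$$

where $D^{(j)}$ is independent of $z_n$. Now apply (3.1), using $z_n\geqslant0$ in the last $J$ periods. □

We can now prove the main result.

**Theorem 5.** *Let demands be i.i.d., and evaluate each policy by the supremum of its average cost over $\mathcal M(m)$.*

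*(a) The base-stock policy with level $S^*$ is optimal among all policies, and its value is $C(S^*)$. No policy has a lower average cost under $\mathsf B_\infty$, even if it is designed for that process.*

*(b) The same policy is optimal, with the same value, over any subset of $\mathcal M(m)$ that contains $\mathsf B_K$ for all finite $K$. In particular, this holds over the Kaplan processes with finite $\rho_n$ and mean lead time at most $m$.*

*(c) Let $X^*$ be the set of minimizers of $C$. Under $\mathsf B_\infty$, every policy that is optimal in (a) satisfies*

$$\frac1N\sum_{n<N}P\big(\operatorname{dist}(z_n,X^*)\geqslant\epsilon\big)\to0\quad\text{for all }\epsilon>0.$$

**Proof.** By Theorem 3, the level $S^*$ costs at most $C(S^*)$ throughout $\mathcal M(m)$. By Lemma 4, every policy costs at least $\inf C_J$ under $\mathsf B_K$ whenever $J\leqslant K$. Take $K=\infty$ for (a) and $K=J$ for (b), and let $J\to\infty$ in (4.6).

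For (c), let $X=\{z\geqslant 0:\operatorname{dist}(z,X^*)\geqslant\epsilon\}$, and let $\theta$ be the upper limit of the displayed frequency. By Lemma 4, the average cost is at least $(1-\theta)\inf C_J+\theta\inf_XC_J$. By (4.6), it is then at least $(1-\theta)C(S^*)+\theta\inf_XC$. Because $\inf_XC>C(S^*)$, optimality forces $\theta=0$. □

When $C$ has a unique minimizer, part (c) says that every minimax policy must behave like the base-stock policy in the long run against the worst supplier.

The demand distribution need not be known exactly either. Recall that $D'$ is below $D$ in *convex order* if $Ef(D')\leqslant Ef(D)$ for every convex $f$.

**Corollary 6.** *Theorem 5(a) remains true if the supremum also ranges over all demand processes in which the law of $D_n$, given all earlier events, is below that of $D$ in convex order.*

**Proof.** The enlarged class contains the i.i.d. case, so only the upper bound needs proof. Consider

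$$d\mapsto h_2(x-d)^++\bar p\,(d-x)^++\beta V\big((x-d)^+\big).$$

On $[0,x]$ this function is convex. Its slope there is at most $\beta\bar p$, because $V'\geqslant-\bar p$ by (4.2). Beyond $x$ its slope is $\bar p$, so it is convex on $[0,\infty)$. By (4.1) and the convex order,

$$E[h_2i_n+\bar p\,l_n]\leqslant EV(x_n)-\beta EV(i_n).$$

This replaces the first equality in (4.5). We still have $ED_n=\mu$, and the rest of the proof of Theorem 3 is unchanged. □

**Example 1.** Let $h_1=0$ and let $D$ be exponential. Then $Z$ is exponential with mean $(m+1)\mu$, and

$$S^*=(m+1)\mu\,\ln\Big(1+\frac{p}{(m+1)h_2}\Big),\qquad C(S^*)=h_2S^*.$$

Every distribution that is new better than used in expectation lies below the exponential with the same mean in convex order (Shaked and Shanthikumar 2007). This level is therefore minimax over all such demand distributions with mean $\mu$ and all of $\mathcal M(m)$. □

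Downs et al. (2001) used linear programming to divide a shared resource among products by fixed base-stock levels. When the resource limits inventory positions, reallocating it dynamically gives no better guarantee.

**Corollary 7.** *Consider finitely many products with i.i.d. demand vectors. Suppose that each product $k$ satisfies Assumption 1, relative to the joint history, with its own bound $m_k$. Let $C^k$ be its function $C$. Require that $\sum_ka_kz_{k,n}\leqslant b$ in every period, where $a_k>0$ and $b\geqslant0$. Then fixed base-stock levels are minimax for the total average cost, and the minimax value is*

$$\min\Big\{\sum_kC^k(S_k):\ S_k\geqslant0,\ \sum_ka_kS_k\leqslant b\Big\}.$$

**Proof.** Replacing $S_k$ by $\min(S_k,S_k^*)$ preserves feasibility and does not raise the objective. So some minimizer has $S_k\leqslant S_k^*$ for all $k$, and Theorem 3 applies to each product.

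For the lower bound, give the products independent processes $\mathsf B_\infty$ and add the inequalities of Lemma 4. The vector of positions stays in the compact feasible set, on which $\sum_kC_J^k\to\sum_kC^k$ uniformly. □

The results of Janakiraman and Roundy (2004) hold for every demand sequence. The identification of the worst supplier does not, as the next example shows.

**Example 2.** Let demand be 1 in even periods and 0 in odd periods, and let $S=1$ and $m=2$. With a constant lead time of 2, every second demand is lost. Under $\mathsf B_\infty$, a demand after the first is lost exactly when $\rho=\infty$ in both its period and the preceding one. This has probability $4/9<1/2$. □

**Remarks.** Theorems 3 and 5 remain true if an order may arrive in installments and $L(t)$ denotes its quantity-weighted delay. If a fraction $\theta$ of order $t$ is outstanding, convexity bounds its term in the proof of Lemma 1 by $\theta\delta_t$, and these fractions sum over time to $L(t)$.

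Theorem 5 concerns guarantees. If lead times are known to be nearly constant, $S^*$ can be conservative. Section 5.1 allows the manager to use such knowledge.

## 5. Results Under Other Lead-Time Information

### 5.1. A Known Lead-Time Distribution

In this subsection, demands are independent with finite means but need not be identically distributed. The criterion is $E\sum_{n=0}^N\alpha^nc_n$, where $0<\alpha\leqslant1$, and the initial stock is given. Fix a finite $K\geqslant1$ and probabilities $r_0\leqslant r_1\leqslant\cdots\leqslant r_K=1$.

**Assumption 2.** *Given $\mathcal H_n$, an outstanding order placed in period $n-k$ arrives in period $n$ with probability $r_k$.*

This assumption fixes the distribution of every lead time. It leaves open the dependence among deliveries in a period, which may vary with the history. It holds for i.i.d. lead times with failure rates $r_k$. It also holds for the Kaplan process with $P(\rho_n\leqslant k)=r_k$, which we call $\mathsf K_r$.

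Just after ordering, let $u_k$ be the stock on hand plus the outstanding orders of age at least $k$. Thus $z_n=u_0\geqslant\cdots\geqslant u_K\geqslant0$. An order of age $K$ arrives with certainty. If the orders with ages in $A\subseteq\{0,\ldots,K-1\}$ also arrive, the vector becomes

$$u^A=u+\sum_{k\in A}(u_k-u_{k+1})\,e_{>k},$$

where $e_{>k}$ is the indicator vector of the coordinates above $k$. The last coordinate of $u^A$ is the stock on hand. Under $\mathsf K_r$ the set is $A(\rho)=\{\rho,\ldots,K-1\}$, and $u_j^{A(\rho)}=u_{\min(j,\rho)}$.

Let $I=\{S\}$ for a base-stock policy, and $I=[0,\infty)$ for unrestricted ordering. On states with $u_0\in I$, define $U_{N+1}=0$ and

$$M_n(u)=E\inf_{0\leqslant y\leqslant\min(u_K,D_n)}\Big\{h_1(u_0-y)+h_2(u_K-y)+p(D_n-y)+\alpha U_{n+1}(u_0-y,\ldots,u_{K-1}-y)\Big\},$$

$$U_n(u_1,\ldots,u_K)=\inf_{u_0\in I,\ u_0\geqslant u_1}EM_n\big(u^{A(\rho)}\big).$$

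This is the dynamic program for $\mathsf K_r$, relaxed so that the manager may turn demand away. The following lemma is proved in the appendix.

**Lemma 8.** *For either choice of $I$, the infimum over $y$ is attained at $\min(u_K,D_n)$, and the infimum over $u_0$ is attained. For each state $u$, the set function $A\mapsto M_n(u^A)$ is finite and supermodular.*

**Theorem 9.** *Let demands be independent and the horizon finite, and consider all supply processes that satisfy Assumption 2.*

*(a) For every $S$, the cost of the base-stock policy, started with $S$ units, is greatest under $\mathsf K_r$. Its worst-case cost is therefore convex in $S$.*

*(b) There is an optimal policy for $\mathsf K_r$ whose cost under each of these processes is at most its cost under $\mathsf K_r$. This policy is minimax. In particular, the optimal cost with i.i.d. lead times is at most the optimal cost under $\mathsf K_r$.*

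**Proof.** We use the greedy bound for supermodular functions (Lovász 1983). Fix $n$ and $u$, and put

$$\Delta_k=M_n\big(u^{A(k)}\big)-M_n\big(u^{A(k+1)}\big),\qquad 0\leqslant k<K.$$

Add the elements of a set $A$ in decreasing order. When $k$ is added, the elements already present form a subset of $A(k+1)$. Supermodularity therefore gives

$$M_n(u^A)\leqslant M_n(u)+\sum_{k\in A}\Delta_k ,$$

with equality for the sets $A(\rho)$. If no order of age $k$ is outstanding, then $\Delta_k=0$. Hence, for the random set $A$ delivered in period $n$, Assumption 2 implies

$$E\big[M_n(u^A)\mid\mathcal H_n\big]\leqslant M_n(u)+\sum_{k<K}r_k\Delta_k=EM_n\big(u^{A(\rho)}\big).$$

Use the policy that chooses the smallest minimizing $u_0$. By Lemma 8 and the last display,

$$E[c_n+\alpha U_{n+1}\mid\mathcal H_n]\leqslant U_n ,$$

where each $U$ is evaluated at the state of its own period. Summing with weights $\alpha^n$ shows that the total expected cost is at most $U_0$, with equality under $\mathsf K_r$.

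With $I=\{S\}$ this proves the first claim of (a). The second follows from Theorem 8 of Janakiraman and Roundy (2004), which states that the cost under a Kaplan process, averaged over lead times, is convex in $S$ for every demand sequence.

With $I=[0,\infty)$, no policy costs less than $U_0$ under $\mathsf K_r$. This proves (b). □

### 5.2. A Bound on the Average Lead Time

We return to i.i.d. demands and long-run averages. Assumption 1 excludes suppliers who are sometimes predictably slower than $m$. The next assumption admits them.

**Assumption 3.** *The supply process is exogenous and noncrossing, and $\limsup_NN^{-1}\sum_{n<N}EL(n)\leqslant m$.*

Define

$$\varphi_S(k)=\frac{E(D^{(k)}-S)^+}{k},\qquad\Phi(S)=\sup_\nu\sum_k\nu_k\,\varphi_S(k).$$

Here and below, $\nu$ ranges over the finitely supported distributions on $\{1,2,\ldots\}$ with mean at most $2m+1$.

Fix the lead times and a horizon $\{0,\ldots,N-1\}$. Call periods $s<t$ *linked* if $t\leqslant s+L(s+1)$. This means that the order placed after the sales of period $s$ has not arrived by period $t$. Let $d_t$ be the number of periods in the horizon, earlier or later, that are linked to $t$. The next proof adapts the random-ordering proof of the Caro–Wei form of Turán's theorem (see Alon and Spencer 2016).

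**Lemma 10.** *Fix a sequence of noncrossing lead times. Among policies with $z_n\leqslant S$ for all $n$, the base-stock policy has the largest cumulative sales on every demand path. Its lost sales satisfy*

$$\sum_{t<N}El_t\leqslant\sum_{t<N}\varphi_S(d_t+1).$$

**Proof.** The earlier periods linked to $n$ are $\lambda_n,\ldots,n-1$, and any two periods in $W_n=\{\lambda_n,\ldots,n\}$ are linked. The cumulative sales of the base-stock policy satisfy

$$Y_n=\min\big(Y_{n-1}+D_n,\ Y_{\lambda_n-1}+S\big),\qquad Y_{-1}=0.$$

Call a sequence $\tilde y$ *feasible* if $0\leqslant\tilde y_t\leqslant D_t$ for all $t$ and $\sum_{t\in W_n}\tilde y_t\leqslant S$ for all $n$. Its partial sums satisfy the same recursion with "$\leqslant$". By induction they are at most $Y_n$.

The sales of any policy with $z_n\leqslant S$ are feasible, because no order placed after period $\lambda_n$ arrives by period $n$. This proves the first claim.

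Now rank the $N$ periods in a uniformly random order, independently of demand. Let $Q_t$ be the total demand of the periods that are linked to $t$ and ranked ahead of it. Put

$$\tilde y_t=\min\big(D_t,(S-Q_t)^+\big).$$

To check feasibility, let $t$ be the last-ranked member of $W_n$ with $\tilde y_t>0$, if there is one. The other members of $W_n$ contribute at most $Q_t$, and $\tilde y_t\leqslant S-Q_t$. So the sum over $W_n$ is at most $S$.

The number of linked periods ranked ahead of $t$ is uniform on $\{0,\ldots,d_t\}$. Hence

$$E(D_t-\tilde y_t)=\frac1{d_t+1}\sum_{j=0}^{d_t}\big[E(D^{(j+1)}-S)^+-E(D^{(j)}-S)^+\big]=\varphi_S(d_t+1).$$

The base-stock policy sells at least $\sum_t\tilde y_t$, and the bound follows. □

**Theorem 11.** *Let demands be i.i.d., and consider all supply processes that satisfy Assumption 3.*

*(a) The supremum of the long-run average lost sales of the base-stock policy with level $S$ is exactly $\Phi(S)$. No policy that keeps $z_n\leqslant S$ has a smaller supremum.*

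*(b) If $h_1=0$, some base-stock policy has a worst-case average cost within $h_2m\mu$ of the minimax value over all policies.*

**Proof.** (a) There are at most $\sum_{n<N}L(n)$ linked pairs. For a uniformly chosen $t<N$, the variable $d_t+1$ therefore has finite support and mean at most $1+2N^{-1}\sum_{n<N}EL(n)$.

The supremum defining $\Phi(S)$ is a bounded, increasing, concave function of the permitted mean. It is thus continuous at $2m+1>1$. Lemma 10 now gives the upper bound.

For the reverse bound, fix $\nu$. Divide time into i.i.d. cycles that have length $k$ with probability proportional to $\nu_k/k$. Deliver everything on order in the first period of each cycle, and nothing in other periods. This process is exogenous and noncrossing.

Cycles of length $k$ occupy a fraction $\nu_k$ of time, and their lead times are $0,k-1,\ldots,1$. The average lead time is therefore $\sum_k\nu_k(k-1)/2\leqslant m$. Every cycle starts with $S$ units, so the lost-sales rate is $\sum_k\nu_k\varphi_S(k)$. The last claim of (a) follows from Lemma 10.

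(b) Define

$$R_\nu(z)=h_2E(z-D)^++p\sum_k\nu_k\varphi_z(k).$$

Because $i_n\leqslant(S-D_n)^+$, part (a) bounds the worst-case cost of level $S$ by $\sup_\nu R_\nu(S)$.

Under the cycle process for $\nu$, any policy starts a cycle with some stock $z$ that is independent of the length and demands of that cycle. It receives nothing more until the cycle ends. Given $z$, the expected cost of the cycle, divided by the mean cycle length, is

$$\sum_k\nu_k\Big[\frac{h_2}{k}\sum_{j=1}^kE(z-D^{(j)})^++p\,\varphi_z(k)\Big]\geqslant R_\nu(z)-h_2m\mu .$$

Here we used $E(z-D^{(j)})^+\geqslant E(z-D)^+-(j-1)\mu$. Cycle lengths are bounded, so summing over cycles shows that the average cost is at least $\inf_zR_\nu(z)-h_2m\mu$.

Since $R_\nu(0)=p\mu$ and $R_\nu(z)\geqslant h_2(z-\mu)$, we may restrict $z$ to one compact interval for all $\nu$. The function $R_\nu(z)$ is continuous and convex in $z$ and affine in $\nu$. Under these conditions, the minimax theorem of Fan (1953) gives

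$$\sup_\nu\min_zR_\nu(z)=\min_S\sup_\nu R_\nu(S),$$

which completes the proof. □

**Remarks.** For large $S$, take $k=\lceil2S/\mu\rceil$ and $\nu_k=2m/k$, and put the remaining mass at 1. Jensen's inequality gives $\Phi(S)\geqslant m\mu/k$. Hence the minimax cost in (b) grows at least as fast as a multiple of $\sqrt p$, and the relative gap vanishes as $p\to\infty$.

In Example 1 the minimax cost grows only logarithmically in $p$. The conditioning in Assumption 1 therefore cannot be dropped from Theorem 3.

## 6. Conclusion

With i.i.d. demand and linear costs, a base-stock policy gives the best possible guarantee on average cost when the only information about supply is a bound on the conditional expected lead time. The level is a newsvendor fractile, and orders may cross. This supplies an exact optimality property for policies that have usually been defended, in lost-sales systems, by simplicity or by approximation. We also identified the worst case when lead times are bounded with a known increasing failure rate, and the worst lost-sales rate for exogenous, noncrossing lead times with a bounded average.

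We have not determined whether the additive term in Theorem 11(b) can be removed, or what replaces Kaplan's process in Theorem 9 when the failure rate is not increasing.

## Appendix. Proof of Lemma 8

The functions are finite because demands have finite means and the manager may order nothing (if $I=[0,\infty)$) or must hold the position at $S$ (if $I=\{S\}$).

*Selling as much as possible is optimal.* Start in period $n$, after the deliveries and the demand have been observed. Consider any policy for the relaxed problem under $\mathsf K_r$.

If $I=[0,\infty)$, compare it with the policy that places the same orders and always sells as much as possible. The second policy has at least as large cumulative sales at all times. For given orders, the cost is a term that does not depend on sales, minus $\sum_t\gamma_ty_t$, where

$$\gamma_t=\alpha^tp+(h_1+h_2)\sum_{s=t}^N\alpha^s .$$

These weights are nonnegative and decreasing. Summation by parts shows that the second policy costs no more.

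If $I=\{S\}$, we argue as in Lemma 6 of Janakiraman and Roundy (2004). Let $Y_t$ be the cumulative sales from period $n$ on, with $Y_t=0$ for $t<n$. Let $a_t$ be the part of the starting inventory position that has been received by period $t$. Then

$$Y_t\leqslant\min\big(Y_{t-1}+D_t,\ a_t+Y_{\lambda_t-1}\big),$$

with equality when as much as possible is sold. By induction, that rule maximizes every $Y_t$. Moreover,

$$i_t=a_t-\sum_{n\leqslant s\leqslant t\leqslant s+L(s+1)}y_s ,$$

and $L(s+1)$ is independent of $y_s$. The expected cost is therefore a constant minus $\sum_t\gamma_tEy_t$, where now

$$\gamma_t=\alpha^t\Big(\bar p+h_2\,E\sum_{k=0}^{\min(L(0),\,N-t)}\alpha^k\Big).$$

These weights are again nonnegative and decreasing, and the same conclusion follows.

*The infimum over $u_0$ is attained.* Only the case $I=[0,\infty)$ needs proof. A policy can copy the orders of a policy that starts from a nearby state, so $M_n$ is Lipschitz. If $h_1=0$ and the new order cannot arrive by period $N$, the objective does not depend on $u_0$. Otherwise it tends to infinity with $u_0$.

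*Supermodularity.* A convex function $f$, possibly taking the value $+\infty$, is $L^\natural$-convex if $(v,\zeta)\mapsto f(v-\zeta\mathbf 1)$ is submodular. We use two standard facts (Murota 2003, Zipkin 2008).

1. The class contains the linear functions and the $0/\infty$ indicators of sets defined by bounds on coordinates and on differences of coordinates.
2. It is closed under nonnegative linear combinations and expectations, under passing from $f(v)$ to $f(v-y\mathbf 1)$ as a function of $(v,y)$, and under minimizing a function that is bounded below over one coordinate.

The class is also closed under the substitution $u\mapsto(u_{\min(j,\rho)})_j$, which commutes with coordinatewise minima, maxima, and shifts by multiples of $\mathbf 1$. Backward induction now shows that $M_n$ and $U_n$, extended by $+\infty$ outside their domains, are $L^\natural$-convex.

Let $j>k$ and $a,b\geqslant0$. The points $(v+ae_{>j}+be_{>k},\,0)$ and $(v+b\mathbf 1,\,b)$ have coordinatewise minimum $(v+be_{>k},\,0)$ and maximum $(v+ae_{>j}+b\mathbf 1,\,b)$. Submodularity at these two points gives

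$$M_n(v+ae_{>j}+be_{>k})+M_n(v)\geqslant M_n(v+ae_{>j})+M_n(v+be_{>k}).$$

For $j,k\notin A$, take $v=u^A$, $a=u_j-u_{j+1}$, and $b=u_k-u_{k+1}$. The inequality is then the supermodularity of $A\mapsto M_n(u^A)$. □
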